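# A Short Proof of the High-SNR Efficiency of the Nullspace Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The estimation of a low-rank matrix in additive noise of known, positive definite covariance is considered. The rank $r$ is known, and the first $r$ columns of the matrix are linearly independent. Viberg and McKelvey showed that their optimally weighted NullSpace Estimator (NSE) attains the Gaussian Cramér-Rao Bound (CRB) for the nullspace parameters, to first order in the noise level. We give a simpler proof under the same assumptions. The relevant columns of the inverse Fisher matrix are read off from the estimator itself and confirmed by one matrix multiplication. No block inversion, matrix square root or projection is needed. The same identity shows that the weighting is optimal and that the reconstructed matrix is also efficient to first order.**

## I. Introduction

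In white Gaussian noise, the Maximum Likelihood (ML) estimate of a low-rank matrix is a truncated singular value decomposition. For a general noise covariance it is usually computed iteratively, for example by searching over the nullspace [1], [2]. Viberg and McKelvey [3] replace the search by a weighted linear least-squares fit. Their main result is that, at high Signal-to-Noise Ratio (SNR), the first-order covariance of the estimated nullspace parameters equals the Gaussian CRB. They prove it by evaluating the bound through a Schur complement and an identity between two projection matrices.

This note proves the same result by verification. Multiplying the noise covariance by the transposed gain of the estimator gives a matrix in the range of the model Jacobian. Its coefficients are immediate, because the Jacobian is block triangular, and they turn out to be the required columns of the inverse Fisher matrix. Theorems 1 and 2 below are those of [3], with the same numbering, and no result of [3] is used in proving them. The origin of the ideas is discussed in Section IV.

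## II. Reduced Rank Model

The data are $\mathbf Y=\mathbf X+\mathbf E\in\mathbb R^{M\times N}$, where $\mathbf X$ is deterministic and has known rank $r$, $1\le r<N\le M$. Lowercase letters denote vectorized matrices, so $\mathbf e=\mathrm{vec}(\mathbf E)$. We assume

$$\mathrm E[\mathbf e]=\mathbf 0,\qquad \mathrm E[\mathbf e\mathbf e^T]=\sigma^2\mathbf C,$$

with $\mathbf C$ known and positive definite. All limits are taken as $\sigma\to0$ with $\mathbf X$ and $\mathbf C$ fixed. Chebyshev's inequality gives $\mathbf e=O_p(\sigma)$. Gaussianity is needed only to define the CRB.

### A. Parameterization

Split $\mathbf X=[\mathbf X_1\ \ \mathbf X_2]$ and $\mathbf Y=[\mathbf Y_1\ \ \mathbf Y_2]$ after column $r$. As in [3], $\mathbf X_1$ is assumed to have full column rank. Then

$$\mathbf X=\mathbf L\,[\mathbf I_r\ \ \mathbf R_2],\qquad \boldsymbol\theta=\begin{bmatrix}\boldsymbol\ell\\ \mathbf r_2\end{bmatrix}=\begin{bmatrix}\mathrm{vec}(\mathbf L)\\ \mathrm{vec}(\mathbf R_2)\end{bmatrix},$$

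with $\mathbf L=\mathbf X_1$ and a unique $\mathbf R_2$. Put $\mathbf S=\mathbf R_2^T\otimes\mathbf I_M$ and $\mathbf A=\mathbf I_{N-r}\otimes\mathbf L$. Since $\mathbf x_1=\boldsymbol\ell$ and $\mathbf x_2=\mathbf S\boldsymbol\ell=\mathbf A\mathbf r_2$, the Jacobian is

$$\mathbf B=\frac{\partial\mathbf x}{\partial\boldsymbol\theta^T}=\begin{bmatrix}\mathbf I&\mathbf 0\\ \mathbf S&\mathbf A\end{bmatrix}.\tag{1}$$

Both $\mathbf A$ and $\mathbf B$ have full column rank, because $\mathbf L$ does.

### B. The Cramér-Rao Bound

For Gaussian noise, the Fisher information matrix is $\sigma^{-2}\mathbf F$, where $\mathbf F=\mathbf B^T\mathbf C^{-1}\mathbf B$ [4]. Let $\mathbf J=[\mathbf 0\ \ \mathbf I]$ be the matrix that selects $\mathbf r_2$ from $\boldsymbol\theta$. The bound for $\mathbf r_2$, with $\mathbf L$ unknown, is

$$\mathrm{CRB}(\mathbf r_2)=\sigma^2\,\mathbf J\mathbf F^{-1}\mathbf J^T.\tag{2}$$

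## III. The Nullspace Estimator

The columns of $\mathbf N=[-\mathbf R_2^T\ \ \mathbf I]^T$ span the nullspace of $\mathbf X$. In vectorized form, multiplication by $\mathbf N$ is the map

$$\mathbf G=\mathbf N^T\otimes\mathbf I_M=[-\mathbf S\ \ \mathbf I].$$

It has full row rank and satisfies

$$\mathbf G\mathbf x=\mathbf 0,\qquad \mathbf G\mathbf B=\mathbf A\mathbf J.\tag{3}$$

Given a positive definite, possibly data-dependent weighting $\hat{\mathbf W}$, the NSE fits $\mathbf Y_2$ by $\mathbf Y_1\mathbf R_2$ in the weighted least-squares sense:

$$\hat{\mathbf r}_2=(\hat{\mathbf A}^T\hat{\mathbf W}\hat{\mathbf A})^{-1}\hat{\mathbf A}^T\hat{\mathbf W}\mathbf y_2,\qquad \hat{\mathbf A}=\mathbf I_{N-r}\otimes\mathbf Y_1.\tag{4}$$

The inverse exists with probability tending to one, since $\mathbf Y_1\to\mathbf L$ in probability. Otherwise $\hat{\mathbf r}_2$ may be defined arbitrarily. The parameter used in [3] is $\boldsymbol\eta=-\mathbf r_2$, and the sign does not affect any covariance.

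### A. First-Order Performance

We have $\mathbf y_2-\hat{\mathbf A}\mathbf r_2=\mathrm{vec}(\mathbf Y\mathbf N)=\mathbf G\mathbf e$, so the error is exactly

$$\hat{\mathbf r}_2-\mathbf r_2=(\hat{\mathbf A}^T\hat{\mathbf W}\hat{\mathbf A})^{-1}\hat{\mathbf A}^T\hat{\mathbf W}\mathbf G\,\mathbf e.$$

Suppose that $\hat{\mathbf W}\to\mathbf W>0$ in probability. The matrix multiplying $\mathbf e$ then converges in probability, and since $\mathbf e=O_p(\sigma)$,

$$\hat{\mathbf r}_2-\mathbf r_2=\mathbf K_{\mathbf W}\mathbf e+o_p(\sigma),\qquad \mathbf K_{\mathbf W}=(\mathbf A^T\mathbf W\mathbf A)^{-1}\mathbf A^T\mathbf W\mathbf G.\tag{5}$$

By (3), each of these gain matrices satisfies

$$\mathbf K_{\mathbf W}\mathbf B=\mathbf J.\tag{6}$$

The weighting chosen in [3] is, up to a scale factor that cancels in (4),

$$\mathbf W_{\rm opt}=(\mathbf G\mathbf C\mathbf G^T)^{-1}.\tag{7}$$

It is continuous in $\mathbf R_2$. It can therefore be estimated consistently from a first pass with $\hat{\mathbf W}=\mathbf I$, which is consistent by (5). Write

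$$\mathbf H=\mathbf A^T\mathbf W_{\rm opt}\mathbf A,\qquad \mathbf K=\mathbf H^{-1}\mathbf A^T\mathbf W_{\rm opt}\mathbf G.$$

From (7),

$$\mathbf G\mathbf C\mathbf K^T=\mathbf A\mathbf H^{-1},\tag{8}$$

and hence $\mathbf K\mathbf C\mathbf K^T=\mathbf H^{-1}$. This establishes the first theorem.

**Theorem 1:** *Under the assumptions of Section II, let $\hat{\mathbf W}$ be $\mathbf W_{\rm opt}$ or any consistent estimate of it. Then $\hat{\mathbf r}_2-\mathbf r_2=\mathbf K\mathbf e+o_p(\sigma)$, and the first-order error $\mathbf K\mathbf e$ has zero mean and covariance*

$$\sigma^2\mathbf H^{-1}=\sigma^2\left\{(\mathbf I\otimes\mathbf L^T)\mathbf W_{\rm opt}(\mathbf I\otimes\mathbf L)\right\}^{-1}.$$

**Remark 1** As in [3], the moments are those of the leading term, since the exact ones need not exist. For $M=N=2$, $r=1$ and white Gaussian noise, $\hat r_2=\mathbf y_1^T\mathbf y_2/\|\mathbf y_1\|^2$ has conditional variance $\sigma^2/\|\mathbf y_1\|^2$ given $\mathbf y_1$, and this has infinite expectation. □

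### B. Asymptotic Optimality

**Theorem 2:** *The covariance in Theorem 1 equals the Gaussian bound (2), that is, $\mathbf H^{-1}=\mathbf J\mathbf F^{-1}\mathbf J^T$.*

*Proof:* Let $\mathbf D$ consist of the first $Mr$ rows of $\mathbf C\mathbf K^T$. Since $\mathbf G=[-\mathbf S\ \ \mathbf I]$, equation (8) says that the remaining rows are $\mathbf S\mathbf D+\mathbf A\mathbf H^{-1}$. In view of (1), this means

$$\mathbf C\mathbf K^T=\mathbf B\mathbf T,\qquad \mathbf T=\begin{bmatrix}\mathbf D\\ \mathbf H^{-1}\end{bmatrix}.\tag{9}$$

Multiplying by $\mathbf B^T\mathbf C^{-1}$ and using (6) gives $\mathbf F\mathbf T=(\mathbf K\mathbf B)^T=\mathbf J^T$. Therefore $\mathbf J\mathbf F^{-1}\mathbf J^T=\mathbf J\mathbf T=\mathbf H^{-1}$. ∎

### C. Further Consequences

The main result is now proved. Identity (9) also justifies the name of the weighting (7), a fact that [3] takes from least-squares theory.

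**Corollary 1:** *For every $\mathbf W>0$, $\ \mathbf K_{\mathbf W}\mathbf C\mathbf K_{\mathbf W}^T\ge\mathbf H^{-1}$.*

*Proof:* By (9) and (6), $\mathbf K_{\mathbf W}\mathbf C\mathbf K^T=\mathbf J\mathbf T=\mathbf H^{-1}$. Hence

$$\mathbf K_{\mathbf W}\mathbf C\mathbf K_{\mathbf W}^T-\mathbf H^{-1}=(\mathbf K_{\mathbf W}-\mathbf K)\,\mathbf C\,(\mathbf K_{\mathbf W}-\mathbf K)^T\ge0.\qquad\blacksquare$$

Next, inserting $\mathbf T=\mathbf F^{-1}\mathbf J^T$ into (9) gives

$$\mathbf K=\mathbf J\mathbf F^{-1}\mathbf B^T\mathbf C^{-1}.\tag{10}$$

This carries efficiency over to the reconstructed matrix, whose error is studied by simulation in [3]. The reconstruction is $\hat{\mathbf X}=\hat{\mathbf L}\hat{\mathbf R}$, where $\hat{\mathbf R}=[\mathbf I\ \ \hat{\mathbf R}_2]$ and $\hat{\mathbf L}$ minimizes $\|\mathrm{vec}(\mathbf Y-\mathbf L\hat{\mathbf R})\|^2_{\mathbf C^{-1}}$ over $\mathbf L$.

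**Corollary 2:** *Under the assumptions of Theorem 1, and with $\boldsymbol\delta=\mathbf F^{-1}\mathbf B^T\mathbf C^{-1}\mathbf e$,*

$$\hat{\boldsymbol\theta}-\boldsymbol\theta=\boldsymbol\delta+o_p(\sigma),\qquad \hat{\mathbf x}-\mathbf x=\mathbf B\boldsymbol\delta+o_p(\sigma).$$

*The leading terms have covariances $\sigma^2\mathbf F^{-1}$ and $\sigma^2\mathbf B\mathbf F^{-1}\mathbf B^T$, which are the Gaussian CRBs for $\boldsymbol\theta$ and $\mathbf x$.*

*Proof:* Given in the Appendix.

**Remark 2** Identity (10) is algebraic, so it holds at every parameter point where $\mathbf L$ has full column rank. Suppose that $\mathbf Y_1$ has full column rank, and evaluate (10) at $(\mathbf L,\mathbf R_2)=(\mathbf Y_1,\tilde{\mathbf R}_2)$ for any $\tilde{\mathbf R}_2$. The residual there has blocks $\mathbf 0$ and $\mathbf y_2-\hat{\mathbf A}\tilde{\mathbf r}_2$. Applied to this residual, the left side of (10) gives $\hat{\mathbf r}_2-\tilde{\mathbf r}_2$, where $\hat{\mathbf r}_2$ is the NSE with the weighting (7) computed from $\tilde{\mathbf R}_2$. The right side gives the Gauss-Newton increment of $\mathbf r_2$ for the ML criterion $\|\mathbf y-\mathbf x(\boldsymbol\theta)\|^2_{\mathbf C^{-1}}$. So this NSE is exactly the $\mathbf r_2$-part of one Gauss-Newton step, at any SNR. □

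## IV. Relation to Previous Work

The estimator, the weighting and both theorems are due to Viberg and McKelvey [3], who build on the nullspace formulations in [1], [2]. Theirs is the only earlier proof of Theorem 2 known to us. It takes four steps:

1. The Fisher matrix is split into four blocks, and the partitioned inversion formula is applied.
2. The Schur complement is expressed through a Cholesky factor and an orthogonal projection.
3. That projection is exchanged for one built from the nullspace. This identity, often called Khatri's lemma [5], requires two subspaces to be orthogonal complements.
4. The resulting Kronecker products are simplified.

The present proof replaces these steps by (9) and one multiplication. No block of $\mathbf F$ is formed, and $\mathbf D$ is never computed. Likewise, the exact error formula preceding (5) replaces the expansion of the perturbed normal equations in [3].

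The idea of looking for an identity like (9) comes from linear model theory. There, a linear statistic is the best linear unbiased estimator of its mean exactly when the noise covariance maps its coefficients into the range of the design matrix [6], [7]. The argument for Corollary 1 is the usual Gauss-Markov one. The elimination of linear nuisance parameters without loss of information is also a classical subject, see e.g. [8]. Our contribution is to observe that, for the NSE, the range condition is (8) rewritten, and that its coefficient matrix already contains the CRB.

Efficiency of reweighted linear fits is known in other settings. Examples are best asymptotically normal estimation [9], replicated errors-in-variables models [10], small-noise curve fitting [11] and system identification [12]. The analogy with a Gauss-Newton step is pointed out in [12], and Remark 2 makes it exact for the present model. None of these results is invoked in our proofs.

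## V. Numerical Example

The argument can be followed by hand for $M=N=2$, $r=1$, $\mathbf L=[1\ \ 1]^T$, $R_2=1$ and $\mathbf C=\mathrm{diag}(1,1,1,3)$. Here $\mathbf W_{\rm opt}=\mathrm{diag}(1/2,1/4)$, $H^{-1}=4/3$ and $\mathbf K=\frac13[-2\ \ {-1}\ \ 2\ \ 1]$. Reading $\mathbf T$ off from (9), we find

$$\mathbf F\mathbf T=\begin{bmatrix}2&0&1\\0&4/3&1/3\\1&1/3&4/3\end{bmatrix}\begin{bmatrix}-2/3\\-1/3\\4/3\end{bmatrix}=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

The CRB for $R_2$ is thus $4\sigma^2/3$, as Theorem 2 asserts. The unweighted estimator has first-order variance $3\sigma^2/2$.

## VI. Conclusions

The high-SNR efficiency of the optimally weighted NSE follows from the single identity $\mathbf C\mathbf K^T=\mathbf B\mathbf T$. The same identity gives the optimality of the weighting, the first-order efficiency of the reconstructed matrix, and an interpretation as a Gauss-Newton step. Like the theorems of [3], the analysis is for fixed dimensions and a valid parameterization. It does not cover the data-dependent pre-conditioning that is also suggested there.

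## Appendix

To prove Corollary 2, partition $\mathbf B=[\mathbf B_1\ \ \mathbf B_2]$ and $\boldsymbol\delta=[\boldsymbol\delta_1^T\ \ \boldsymbol\delta_2^T]^T$ conformably with $\boldsymbol\theta$. Theorem 1 and (10) give $\hat{\mathbf r}_2-\mathbf r_2=\boldsymbol\delta_2+o_p(\sigma)$.

Let $\mathbf P=(\mathbf B_1^T\mathbf C^{-1}\mathbf B_1)^{-1}\mathbf B_1^T\mathbf C^{-1}$, and let $\hat{\mathbf B}_1$ and $\hat{\mathbf P}$ denote $\mathbf B_1$ and $\mathbf P$ evaluated at $\hat{\mathbf R}_2$. Then $\hat{\boldsymbol\ell}=\hat{\mathbf P}\mathbf y$, $\hat{\mathbf P}\hat{\mathbf B}_1=\mathbf I$, and $\hat{\mathbf P}\to\mathbf P$ in probability. Since $\hat{\mathbf B}_1\boldsymbol\ell=\mathrm{vec}(\mathbf L\hat{\mathbf R})=\mathbf x+\mathbf B_2(\hat{\mathbf r}_2-\mathbf r_2)$, we obtain

$$\hat{\boldsymbol\ell}-\boldsymbol\ell=\hat{\mathbf P}\{\mathbf e-\mathbf B_2(\hat{\mathbf r}_2-\mathbf r_2)\}=\mathbf P(\mathbf e-\mathbf B_2\boldsymbol\delta_2)+o_p(\sigma).$$

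The first block row of $\mathbf F\boldsymbol\delta=\mathbf B^T\mathbf C^{-1}\mathbf e$ states that $\mathbf P(\mathbf e-\mathbf B_2\boldsymbol\delta_2)=\boldsymbol\delta_1$. This proves the expansion of $\hat{\boldsymbol\theta}$.

As $\mathbf x(\boldsymbol\theta)$ is quadratic, $\hat{\mathbf x}-\mathbf x=\mathbf B(\hat{\boldsymbol\theta}-\boldsymbol\theta)+O_p(\sigma^2)$, which proves the expansion of $\hat{\mathbf x}$. Finally, $\mathrm E[\boldsymbol\delta\boldsymbol\delta^T]=\sigma^2\mathbf F^{-1}\mathbf B^T\mathbf C^{-1}\mathbf B\mathbf F^{-1}=\sigma^2\mathbf F^{-1}$. ∎

## References

[1] J. Manton, R. Mahony, and Y. Hua, "The geometry of weighted low-rank approximations," *IEEE Trans. Signal Process.*, vol. 51, no. 2, pp. 500–514, 2003.

[2] K. Werner and M. Jansson, "Weighted low rank approximation and reduced rank linear regression," in *Proc. ICASSP*, pp. 501–504, 2004.

[3] M. Viberg and T. McKelvey, "Optimal reduced rank modeling for general noise using nullspace estimation," in *Proc. 33rd EUSIPCO*, (Palermo, Italy), pp. 2722–2726, 2025.

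[4] S. Kay, *Fundamentals of Statistical Signal Processing: Estimation Theory*. Englewood Cliffs, NJ: Prentice-Hall, 1993.

[5] C. G. Khatri, "A note on a MANOVA model applied to problems in growth curve," *Ann. Inst. Statist. Math.*, vol. 18, pp. 75–86, 1966.

[6] G. Zyskind, "On canonical forms, non-negative covariance matrices and best and simple least squares linear estimators in linear models," *Ann. Math. Statist.*, vol. 38, no. 4, pp. 1092–1109, 1967.

[7] C. R. Rao, *Linear Statistical Inference and Its Applications*, 2nd ed. New York, NY: Wiley, 1973.

[8] L. Kubáček, "Elimination of nuisance parameters in a regression model," *Math. Slovaca*, vol. 36, no. 2, pp. 137–144, 1986.

[9] T. S. Ferguson, "A method of generating best asymptotically normal estimates with application to the estimation of bacterial densities," *Ann. Math. Statist.*, vol. 29, no. 4, pp. 1046–1062, 1958.

[10] C. Villegas, "On the asymptotic efficiency of least squares estimators," *Ann. Math. Statist.*, vol. 37, no. 6, pp. 1676–1683, 1966.

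[11] N. Chernov and C. Lesort, "Statistical efficiency of curve fitting algorithms," arXiv:cs/0303015, 2003.

[12] M. Galrinho, C. R. Rojas, and H. Hjalmarsson, "Parametric identification using weighted null-space fitting," arXiv:1708.03946, 2017.
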